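# Structured Controller Design on Random Networks: Sharp Thresholds for Fully Actuated Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-invariant state feedback for fully actuated plants $x_{t+1}=Ax_t+u_t+w_t$ with $n$ states. The gain $K$ must be supported on the diagonal and on an undirected random graph of fixed density $p$. We prove that achievable performance changes abruptly at $p=1/2,1/3,1/4,\ldots$ If $p>1/k$, then with probability tending to one as $n\to\infty$, *every* plant has an admissible gain with $(A+K)^k=0$ and $\|A+K\|\le(\log n)^{20}\|A\|$. If $p<1/k$, almost no plant can be settled in $k$ steps. Now suppose that $A$ has independent centered Gaussian entries of variance $\sigma^2/n$ with $\sigma\ge1$, that $1/p$ is not an integer, and that the horizon exceeds a multiple of $\log(n\sigma)$. The optimal $\mathcal H_\infty$ norm and normalized $\mathcal H_2$ norm are then both $\sigma^{\lfloor1/p\rfloor}$, up to factors polylogarithmic in $n$. The lower bound holds even when the links are placed after seeing the plant. A short sequence of convex programs attains the upper bound.

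## I. INTRODUCTION

Optimal state feedback is well understood when each actuator can read the whole state. A communication network forces zeros into the gain matrix, and the design problem then becomes nonconvex. Stabilization with bounded gain entries is NP-hard [2], as is stabilization by static output feedback [3], [4]. For a general network, little is known about the size of the optimal cost or about how to approach it.

Existing methods fall into three groups. Exact convex formulations need a special relation between the plant and the network, such as quadratic invariance [5], [6]. Local optimization [7] applies to any network but has no global guarantee. Convex surrogates and restrictions [1], [8], [9] are tractable, but solve a modified problem. Dvijotham, Todorov and Fazel [1] introduced surrogates that allow arbitrary convex constraints on the gain, and tested them on fully actuated random plants with randomly deleted links. The structured optimum was unknown, so they compared against local search and the centralized optimum. Their suboptimality bounds depend on singular values at the solutions and give no a priori ratio.

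In this paper, we determine the structured optimum for large problems of this kind, up to polylogarithmic factors (section III). A random network of density $p$ can bring any fully actuated plant to rest in $\lfloor1/p\rfloor+1$ steps, with a gain only polylogarithmically larger than the plant. For a Gaussian plant and noninteger $1/p$, no network of that density does substantially better. The construction is algorithmic (section IV), so it gives a polylogarithmic approximation to the *global* optimum of the original $\mathcal H_2$ and $\mathcal H_\infty$ problems on this ensemble. Section V treats directed networks, including the density used in [1].

The controller first imposes a large nilpotent matrix, chosen from the network alone. The plant is then a small perturbation, which we absorb by adjusting the gain and the coordinates together. Most of the work lies in showing that this is possible at the density predicted by counting parameters, with spectral norm bounds that barely depend on $n$.

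## II. PROBLEM FORMULATION

Consider the system
$$x_1=w_0,\qquad x_{t+1}=Ax_t+u_t+w_t,\qquad u_t=Kx_t,\qquad t=1,\ldots,N-1,$$
with $x_t\in\mathbf R^n$, and let $\tilde A=A+K$. We write $|M|$, $\|M\|$ and $\|M\|_*$ for the Frobenius, spectral and nuclear norms, and $[U,X]=UX-XU$.

### A. Control Objective

The map $F(K)$ from disturbance trajectories to state trajectories has blocks $\tilde A^j$ on its $j$-th subdiagonal. The costs of [1] are
$$q_2(K)=|F(K)|^2=\sum_{j=0}^{N-1}(N-j)|\tilde A^j|^2,\qquad q_\infty(K)=\|F(K)\|.$$
We normalize the first as $h(K)=\sqrt{q_2(K)/(nN)}$. Then
$$1\le h(K)\le q_\infty(K)\le\sum_{j\ge0}\|\tilde A^j\|.\tag{1}$$
Both $h$ and $q_\infty$ are nondecreasing in $N$, and we allow $N=\infty$ as a limit. The centralized gain $K=-A$ makes both equal to one. Their constrained minima therefore measure the price of decentralization.

### B. Random Sparsity Patterns

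A *pattern* is a set $S$ of matrix positions, and $\mathcal C(S)$ is the space of matrices supported on $S$. The *random pattern of density $p$* contains the diagonal. Independently for each pair $i<j$, it contains both $(i,j)$ and $(j,i)$ with probability $p$, and neither otherwise.

The density $p\in(0,1)$ is fixed and $n$ is large. "With high probability" means with probability tending to one as $n\to\infty$. The positive constants $c,C$ depend only on the fixed parameters and may change from line to line.

## III. MAIN TECHNICAL RESULTS

### A. DEADBEAT CONTROL OF EVERY PLANT

**Theorem III.1.** *Let $S$ be the random pattern of density $p$, and let $k=\lfloor1/p\rfloor+1$. With high probability, for every $A\in\mathbf R^{n\times n}$ there is $K\in\mathcal C(S)$ with*
$$(A+K)^k=0,\qquad\|A+K\|\le(\log n)^{20}\|A\|.$$
*In particular, $q_\infty(K)\le\big(1+(\log n)^{20}\|A\|\big)^{k-1}$ for every horizon.*

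Call $X\in\mathcal C(S)$ an *$L$-anchor* if $X^k=0$, $\|X\|\le1$, and
$$\|Z\|_*\le L\,\|X^TZ-ZX^T\|_*\quad\text{for every }Z\text{ vanishing on }S.\tag{2}$$
Theorem III.1 follows from (1) and the next two theorems. The first is proved in the appendix.

**Theorem III.2.** *In the setting of Theorem III.1, with high probability $S$ has an $L$-anchor with $L\le C(\log n)^{19/2}$.*

**Theorem III.3.** *Let $X$ be an $L$-anchor for a pattern $S$, and put $\ell=4L+2$. For every $A$ there is $K\in\mathcal C(S)$ with $(A+K)^k=0$ and $\|A+K\|\le56\ell^2\|A\|$.*

*Proof.* The compact convex set
$$\{[U,X]-V:\ V\in\mathcal C(S),\ \|U\|\le1,\ \|V\|\le1\}$$
has support function
$$\phi(Y)=\|X^TY-YX^T\|_*+\min_Z\|Y-Z\|_*,$$
where $Z$ ranges over matrices vanishing on $S$. Applying (2) to the minimizer gives
$$\|Y\|_*\le\|Y-Z\|_*+L\big(\|X^TY-YX^T\|_*+2\|Y-Z\|_*\big)\le(2L+1)\phi(Y).$$
The set therefore contains the spectral norm ball of radius $2/\ell$. So for every matrix $R$, the convex program
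$$\text{Minimize }\max(\|U\|,\|V\|)\quad\text{subject to }[U,X]-V=R,\ \ V\in\mathcal C(S)\tag{3}$$
has value at most $\ell\|R\|/2$.

Put $r=1/(14\ell)$ and
$$g(U)=(I+U)X(I+U)^{-1}=X+[U,X]-[U,X]U(I+U)^{-1}.$$
On $\|U\|\le r$, the last term has Lipschitz constant at most $2r/(1-r)+2r/(1-r)^2\le7r$.

We may assume $A\ne0$. Let $\tau=28\ell^2\|A\|$, $U_0=V_0=0$, and
$$R_j=A/\tau+X+V_j-g(U_j).$$
Obtain $(U_{j+1},V_{j+1})$ by adding to $(U_j,V_j)$ a feasible point of (3), for $R=R_j$, that is within a factor two of optimal. The linear terms cancel. As long as the iterates satisfy $\|U_j\|\le r$, we get
$$\|R_{j+1}\|\le7r\ell\|R_j\|=\tfrac12\|R_j\|.$$
The increments have total norm at most $2\ell\|R_0\|=r$, so by induction the iterates stay in this ball and converge.

The gain $K=\tau(X+V_\infty)$ lies in $\mathcal C(S)$, and $A+K=\tau g(U_\infty)$. This matrix is similar to $\tau X$ and has norm at most $2\tau$. ∎

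### B. LOWER BOUNDS FOR ALL PATTERNS

A *Gaussian plant of scale $\sigma$* has independent $\mathcal N(0,\sigma^2/n)$ entries. With high probability its spectral norm is at most $3\sigma$.

**Theorem III.4.** *Fix an integer $m\ge1$.*

*(a) For Lebesgue-almost every $A$, any $K$ with $(A+K)^m=0$ has at least $n^2/m$ nonzero entries.*

*(b) Fix $0<\bar p<1/m$, and let $A$ be a Gaussian plant of scale $\sigma\ge1$. With probability at least $1-e^{-cn^2}$, every $K$ with at most $\bar pn^2$ nonzero entries satisfies*
$$h(K)\ge c\,\sigma^m\qquad\text{for all }N\ge2+\log_2(n\sigma^{2m}).$$

*Proof.* (a) A matrix $Y$ with $Y^m=0$ is similar to a strictly block upper triangular matrix with block sizes $n_1,\ldots,n_m\ge0$. An LU factorization of the similarity, with pivoting, gives
$$Y=OLTL^{-1}O^T.\tag{4}$$
Here $O$ is a permutation matrix, $L$ is block unit lower triangular, and $T$ is strictly block upper triangular. Since $L^{-1}=\sum_{j<m}(I-L)^j$, the right side is a polynomial map of degree at most $m+1$. Its number of variables is
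$$n^2-\sum_an_a^2\le(1-1/m)n^2.$$
There are at most $n!(n+1)^m$ such maps. If $K$ has fewer than $n^2/m$ nonzero entries, then $A=Y-K$ lies in one of finitely many polynomial images of spaces of dimension below $n^2$. These are null sets.

(b) We first show that a small cost forces $\tilde A$ to be close to a matrix of the form (4), apart from a term of low rank. Let $\epsilon=(1/m-\bar p)/5$, $h=h(K)$ and $M=\lfloor N/2\rfloor$. We may assume $N<\infty$ and $h\le\sigma^m$. Then
$$\sum_{j\le M}|\tilde A^j|^2\le2nh^2\le4^M.$$
The matrix $P=\sum_{j<M}4^{-j}(\tilde A^j)^T\tilde A^j$ therefore satisfies
$$P\succeq I,\qquad\operatorname{tr}P\le2nh^2,\qquad\tilde A^TP\tilde A\preceq4P.$$

Define $\theta>1$ by $\theta^{2m}=2h^2/\epsilon$. For $a=1,\ldots,m$, let $\Pi_a$ be the spectral projector of $P$ for $[\theta^{2a-2},\theta^{2a})$, and let $\Pi=\sum_a\Pi_a$. The trace bound gives $\operatorname{rank}(I-\Pi)\le\epsilon n$. For $x$ in the range of $\Pi_a$,
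$$\theta^{2a-2}\Big|\sum_{a'\ge a}\Pi_{a'}\tilde Ax\Big|^2\le x^T\tilde A^TP\tilde Ax\le4\theta^{2a}|x|^2.$$
Consequently
$$\tilde A=\sum_{a'<a}\Pi_{a'}\tilde A\Pi_a+(\tilde A-\Pi\tilde A\Pi)+E,\qquad|E|\le2\theta\sqrt n.$$
The first term has vanishing $m$-th power. The second has rank at most $2\epsilon n$, so it is a product of two matrices with at most $4\epsilon n^2$ entries in total.

Treat the nonzero entries of $K$ as further variables. The standard Gaussian matrix $G=\sqrt nA/\sigma$ is then within Frobenius distance $2\theta n/\sigma$ of the image of one of at most $4^{n^2}$ fixed polynomial maps. Each has degree at most $m+1$ and, after adding unused variables, $D=\lfloor(1-\epsilon)n^2\rfloor$ variables.

It remains to show that $G$ is far from these images. We use Warren's theorem in the form of [10], [11]: $s\ge D$ real polynomials of degree at most $d$ in $D$ variables realize at most $(Cds/D)^D$ sign vectors in $\{-,0,+\}^s$, with $C$ absolute.

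Fix an integer $Q\ge1$. Except with probability $e^{-cn^2}$ we have $|G|\le2n$, and then any point within $n/Q$ of $G$ has norm at most $3n$. By volume comparison, at most $C^{n^2}$ unit lattice cubes meet the ball of radius $3n$. Divide each into half-open cells of side $1/Q$. Within a cube, the cell containing an image point is determined by the signs of $n^2Q$ polynomials. Hence all the images together meet at most $C^{n^2}Q^D$ cells.

A point within $n/Q$ of a cell is within $2n/Q$ of its corner, and such a ball has Gaussian measure at most $(C/Q)^{n^2}$. The total probability is at most $(CQ^{-\epsilon})^{n^2}$, which is below $e^{-n^2}$ for a large constant $Q$. Outside these events $2\theta/\sigma>1/Q$, and so $h=\sqrt{\epsilon/2}\,\theta^m\ge c\sigma^m$. ∎

### C. THE OPTIMAL COST

**Theorem III.5.** *Suppose that $1/p$ is not an integer, and let $m=\lfloor1/p\rfloor$. Let $S$ be the random pattern of density $p$, and $A$ an independent Gaussian plant of scale $\sigma\ge1$, where $\sigma$ may depend on $n$. With high probability, for all $N\ge2+\log_2(n\sigma^{2m})$,*
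$$c\,\sigma^m\le\inf_{K\in\mathcal C(S)}h(K)\le\inf_{K\in\mathcal C(S)}q_\infty(K)\le C(\log n)^{20m}\sigma^m,$$
*and the least $j$ for which some $K\in\mathcal C(S)$ has $(A+K)^j=0$ is exactly $m+1$.*

*Proof.* Choose $\bar p\in(p,1/m)$. With high probability $S$ has at most $\bar pn^2$ elements and $\|A\|\le3\sigma$. Apply Theorems III.1 and III.4 together with (1). ∎

### D. INTERPRETATION OF BOUNDS

When the plant entries have fixed variance, $\sigma$ is of order $\sqrt n$ and the optimal cost is $n^{\lfloor1/p\rfloor/2+o(1)}$. The exponent is $1/2$ for $p>1/2$, it is $1$ for $1/3<p<1/2$, and so on. Extra links change the exponent only when the density crosses the reciprocal of an integer.

Theorem III.4 allows the support of $K$ to depend on $A$. For these plants, optimizing the placement of a given number of links, which is the aim of sparsity-promoting design [7], gains at most a polylogarithmic factor over placing them at random.

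The change of coordinates in Theorem III.3 is essential. One could obtain a single convex program by requiring $A+K$ to be strictly triangular in a basis fixed in advance. Such matrices form a space of dimension less than $n^2/2$. If $S$ has at most $n^2/2$ elements, that program is infeasible for almost every plant.

## IV. ALGORITHMS AND COMPUTATION

The design has two phases. We count operations in real arithmetic and allow random sampling.

The first phase uses only the network and follows the proof of Theorem III.2. It discards a small random fraction of the links. It then partitions the nodes into cliques of size $b$ or $b+1$, where $b=\Theta(\log n)$, by solving $b$ bipartite matching problems. On each clique it places a randomly rotated nilpotent shift, resampled until it has the properties in Theorem VIII.2. Checking these takes $O(4^b)=n^{O(1)}$ singular value tests.

The second phase is the iteration in Theorem III.3. Problem (3) is a semidefinite program and need only be solved within a factor two. Its least squares solution is already within a factor $\sqrt{2n}$, so polynomially many projected subgradient steps suffice.

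After $j$ iterations, the admissible gain $K_j=\tau(X+V_j)$ gives the closed loop $\tilde A_j=\tau(g(U_j)+R_j)$. Since $g(U_j)^k=0$,
$$\|\tilde A_j\|\le2\tau,\qquad\|\tilde A_j^k\|\le k(2\tau)^k2^{-j}.$$
The second bound falls below $1/2$ after $O(\log(2+\tau))$ iterations. The gain is then stabilizing, and (1) gives $q_\infty(K_j)\le2(1+2\tau)^{k-1}$.

For fixed $p$, the total work is polynomial in $n$ and $\log(2+\|A\|)$, and independent of $N$. Under the assumptions of Theorem III.5, with high probability this one gain is within a factor $C(\log n)^{20m}$ of the global optimum for both $h$ and $q_\infty$.

## V. GENERALIZATION TO DIRECTED PATTERNS

In the *directed* random pattern, the diagonal is present and every other position is present independently with probability $p$. This is closer to the experiments of [1], where $p=0.8$.

**Theorem V.1.** *Theorems III.1, III.2 and III.5 and the algorithm of section IV hold for the directed random pattern if $p\le1/2$ or $p>(\sqrt5-1)/2$.*

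*Proof.* Theorem III.4 holds for all patterns. The proof of Theorem III.2 distinguishes the two models only through the probability $\pi$ that two nodes are linked in both directions in a pattern of density $p'$, slightly below $p$. For $k\ge3$ it needs $\pi>0$, and for $k=2$ it needs $\pi>1-p'$. In the directed model $\pi=p'^2$, so these conditions can be met in the stated range. ∎

For directed patterns with $1/2<p\le(\sqrt5-1)/2$, discarding links shows that three steps suffice. We have not determined whether two do.

## VI. Discussion and Related Work

Linearizing at a degenerate high-gain controller is the idea behind Wang's theorem on real pole placement [12]. In combinatorial matrix theory, a related argument is the nilpotent-Jacobian method [13]. The nilpotent-centralizer method of Garnett and Shader [14] is closest to ours: it uses a qualitative form of (2), for a nilpotent matrix of index $n$, to realize arbitrary spectra. These results assign the $n$ coefficients of a characteristic polynomial and do not estimate the resulting performance. Settling in a bounded number of steps imposes a number of conditions proportional to $n^2$, and our performance bound needs (2) in the nuclear norm with a small constant. The iteration in Theorem III.3 is that of Graves [15].

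Belabbas and Kirkoryan [16] study when a random pattern supports some stable matrix. In our problem the entries outside the pattern are prescribed by an arbitrary plant. Fully actuated plants also serve as the model class in work on design with limited model information [17].

The appendix adapts several known techniques. Theorem VIII.1 is a version of the fast rates for matrix completion with bounded factorization norm [18]. Theorem VIII.3 says that a certain linear code of rate $1/k$ corrects random erasures up to capacity, and does so stably. Its first step combines a standard leave-one-out calculation with the use of symmetry found in [19]. Treating nearly sparse vectors separately is familiar from the invertibility theory of random matrices [20].

## VII. CONCLUSION

On a large undirected random network of density $p$, every fully actuated plant can be settled in $\lfloor1/p\rfloor+1$ steps with a moderate gain. For Gaussian plants and noninteger $1/p$, this number is optimal, and the resulting costs are optimal up to polylogarithmic factors over long enough horizons.

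The results are asymptotic. Our proof needs extremely large $n$, and we have not optimized the power of $\log n$. Three questions remain: 1) whether the logarithmic factors can be removed, 2) what happens exactly at $p=1/m$, and 3) how the thresholds change for underactuated plants or time-varying gains.

## VIII. APPENDIX

We use the Efron–Stein inequality, the bounded differences inequality and the Johnson–Lindenstrauss lemma [22]. We also use concentration on rotation groups [21, Ch. 5]. Let $Q_1,Q_2$ be independent uniform rotations of sizes at least $b\ge3$, and let $f(Q_1,Q_2)$ be $\Lambda$-Lipschitz in the Frobenius norm. Then
$$\Pr(|f-\mathrm Ef|>x)\le2\exp(-cbx^2/\Lambda^2).\tag{5}$$
For a uniform $Q\in SO(b)$, we have $\mathrm E\,QMQ^T=(\operatorname{tr}M/b)I$.

### A. Matrices That Vanish on a Random Set

Let $\gamma(W)$ be the least value of $\max_i|u_i|\cdot\max_j|v_j|$ over factorizations $W_{ij}=u_i^Tv_j$. The singular value decomposition gives a factorization with
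$$\sum_i|u_i|^2=\sum_j|v_j|^2=\|W\|_*.\tag{6}$$

**Theorem VIII.1.** *Fix $\epsilon>0$. Let $T$ be a random set of positions in an $r_1\times r_2$ matrix that misses any given $j$ positions with probability at most $e^{-\epsilon j}$. Let $\Phi$ be a fixed linear map on these matrices, with norm at most $\kappa$ for the maximum-entry norm. Let $M\ge r=r_1+r_2$. With probability at least $1-M^{-4r}$, every $W$ for which $\Phi(W)$ vanishes on $T$ satisfies*
$$|\Phi(W)|^2\le C\kappa^2\gamma(W)^2\,r\log^3M.$$

*Proof.* Normalize $\kappa=\gamma(W)=1$, and let $\theta\in[1/M,1]$ be a power of two. By the Johnson–Lindenstrauss lemma, the $r$ factor vectors can be moved to dimension $d\le C\theta^{-2}\log M$ with all inner products changed by at most $\theta/8$. Round their coordinates to a grid of mesh $c\theta/\sqrt d$. This gives a fixed list of at most $\exp(Cr\theta^{-2}\log^2M)$ matrices such that every $W$ is entrywise within $\theta/4$ of a listed $W'$.

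For each listed $W'$, consider the positions where $\Phi(W')$ exceeds $\theta/2$ in absolute value. Take $C'$ large. By a union bound over the lists and over $\theta$, with the stated probability each such set with more than $C'r\theta^{-2}\log^2M$ elements meets $T$.

If $\Phi(W)$ vanishes on $T$, the set for its approximant misses $T$. That set also contains every position where $\Phi(W)$ exceeds $\theta$ in absolute value. Entries of magnitude in $(\theta,2\theta]$ thus contribute at most $Cr\log^2M$ to $|\Phi(W)|^2$. There are $O(\log M)$ values of $\theta$, and the remaining entries contribute at most $4r_1r_2/M^2\le1$. ∎

### B. Randomly Rotated Shifts

Fix $k\ge2$ and $\delta\in(0,1/2)$. In this subsection $b\to\infty$ and $t=\lceil b^{0.98}\rceil$.

For $b'\in\{b,b+1\}$, define the $b'\times b'$ matrix $J$ by $Je_i=e_{i+\lceil b'/k\rceil}$, where basis vectors with index above $b'$ are zero. A *random shift* is $X=QJQ^T$ with $Q$ uniform in $SO(b')$. It satisfies $X^k=0$, $\|X\|=1$ and $\mathrm EX=0$. A *selector* is a matrix $P$ made of $t$ distinct columns of the identity.

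**Theorem VIII.2.** *With probability at least $1/2$, a random shift $X$ and its transpose both have the following properties, for every selector $P$.*

*(i) The matrix $[P\ \ XP]$, and for $k\ge3$ also $[P\ \ XP\ \ X^2P]$, has smallest singular value at least $c$.*

*(ii) For every $z\in\mathbf R^t$, any set of at least $\delta b$ coordinates of $XPz$ has Euclidean norm at least $c|z|$.*

*Proof.* For $i,j<\min(k,3)$, the trace of $(J^i)^TJ^j$ is zero if $i\ne j$ and at least $b'/4$ if $i=j$. Hence, for fixed $z_i$ with $\sum|z_i|^2=1$, we have $\mathrm E|\sum_iX^iPz_i|^2\ge1/4$. By (5), this norm is at least $1/3$ except with probability $2e^{-cb}$. There are $e^{o(b)}$ selectors, and a net of constant mesh for $(z_i)$ has $e^{o(b)}$ points. A union bound proves (i).

For (ii), let $\psi(y)$ be the least norm of $\lceil\delta b\rceil$ coordinates of $y$. This function is 1-Lipschitz. Fix a unit vector $v$. The law of $Xv$ is invariant under rotations fixing $v$. Also $v^TXv\to0$ in probability, and $|Xv|\ge1/3$ with probability tending to one. So the direction of $Xv$ can be coupled with a uniform unit vector at a distance tending to zero in probability. For a uniform unit vector, $\psi\ge c$ with probability tending to one, by the law of large numbers for Gaussian coordinates. Thus $\mathrm E\psi(Xv)\ge c$. Apply (5) and the same net argument. Both proofs apply equally to $J^T$. ∎

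We call a shift with these properties *spread*.

**Theorem VIII.3.** *Fix $p'\in(1/k,1)$. Let $X_1,X_2$ be independent random shifts of sizes $b_1,b_2\in\{b,b+1\}$, conditioned to be spread. Independently, let $T$ contain each position of a $b_1\times b_2$ matrix independently with probability $p'$. Outside an event of probability $e^{-\omega(b)}$, the inequality*
$$|Z|\le b^5\,|X_1Z-ZX_2|\quad\text{for every }Z\text{ vanishing on }T\tag{7}$$
*holds in each of the following cases: $k\ge3$; every column of $T$ has at least $2\delta b$ elements; every row of $T$ has at least $2\delta b$ elements.*

*Proof.* We estimate probabilities for unconditioned shifts. Conditioning multiplies them by at most four. Write $T=T_1\cup T_2$ with independent sets of constant densities $p_1>1/k$ and $p_2>0$. Let $\mathcal DZ=X_1Z-ZX_2$. We exclude matrices $Z$ such that
$$|Z|=1,\qquad|\mathcal DZ|\le b^{-5},\qquad Z\text{ vanishes on }T.\tag{8}$$
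The exceptional events below do not depend on $Z$.

*Step 1: $Z$ is close to a subspace of dimension $O(b^{1.9})$.* Let $\Pi$ be the orthogonal projector onto $\ker\mathcal D$. It has the form $(Q_1\otimes Q_2)\Pi_0(Q_1\otimes Q_2)^T$ with $\Pi_0$ fixed. A solution of $J_1Y=YJ_2$ is determined by its first $\lceil b_2/k\rceil$ columns, so
$$\operatorname{rank}\Pi\le(1/k+o(1))\,b_1b_2.$$
Each $J_i$ is, after a permutation, a direct sum of Jordan blocks of size at most $k$. So $\mathcal D$ is an orthogonal direct sum of maps from a finite list, and
$$|Y-\Pi Y|\le C|\mathcal DY|\quad\text{for all }Y.\tag{9}$$

Let $P_{T_1}$ be the coordinate projector onto $T_1$. Put
$$\lambda=b^{-0.1},\qquad H=\Pi P_{T_1}\Pi,\qquad G=\Pi(H+\lambda I)^{-1}\Pi.$$
These matrices are indexed by positions $e,f$, and $0\preceq G\preceq\lambda^{-1}I$. Adding a position $f$ to $T_1$ replaces $G_{ee'}$ by
$$G_{ee'}-G_{ef}G_{fe'}/(1+G_{ff}).\tag{10}$$

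Let $g_e$ be the value of $G_{ee}$ when $e$ is removed from $T_1$. It is independent of the event $e\in T_1$. By invariance under signed permutations of determinant one, its law does not depend on $e$. By (10), $G_{ee}=g_e/(1+g_e)$ for $e\in T_1$. Since $\sum_{e\in T_1}G_{ee}=\operatorname{tr}H(H+\lambda I)^{-1}\le\operatorname{rank}\Pi$,
$$\mathrm E\,\frac{g_e}{1+g_e}\le\frac1{kp_1}+o(1).\tag{11}$$

We next show that $g_e$ is nearly deterministic. From $G=(H+\lambda I)^{-1}-\lambda^{-1}(I-\Pi)$, the matrix $G$ is $3\lambda^{-2}$-Lipschitz in $\Pi$, in both the spectral and Frobenius norms. Its entries are therefore $C\lambda^{-2}$-Lipschitz in $(Q_1,Q_2)$. For $f\ne e$, changing the signs of two suitable rows of $Q_1$ or $Q_2$ changes the sign of $G_{ef}$, so this entry has mean zero. For every fixed $T_1$, (5) now gives
$$\operatorname{Var}_Q(G_{ee})\le C\lambda^{-4}/b,\qquad\mathrm E_Q\max_{f\ne e}G_{ef}^2\le C\lambda^{-4}(\log b)/b.$$

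By (10), adding or removing $f$ changes $g_e$ by at most $2\lambda^{-1}G_{ef}^2$, where $G$ is computed for $T_1\setminus\{e\}$. Also $\sum_fG_{ef}^2\le\lambda^{-2}$. The Efron–Stein inequality gives
$$\operatorname{Var}(g_e)\le C\lambda^{-8}(\log b)/b=o(1).$$
As $kp_1>1$, it follows from (11) that $\mathrm Eg_e\le C$. Since $G_{ee}\le g_e$, we obtain $\mathrm E\operatorname{tr}G\le Cb^2$.

One position of $T_1$ changes $\operatorname{tr}G$ by at most $\lambda^{-1}$. As a function of the rotations, $\Pi$ is $C\sqrt b$-Lipschitz in the Frobenius norm, so $\operatorname{tr}G$ is $Cb^{3/2}\lambda^{-2}$-Lipschitz. Bounded differences and (5) give $\operatorname{tr}G\le Cb^2$ except with probability $\exp(-cb^{1.6})$.

On this event, the eigenvectors of $H$ in $\ker\mathcal D$ with eigenvalue at most $\lambda$ span a space $\mathcal E$ of dimension at most $2\lambda\operatorname{tr}G\le Cb^{1.9}$. For $Z$ as in (8), (9) gives $|Z-\Pi Z|\le Cb^{-5}$ and hence $|P_{T_1}\Pi Z|\le Cb^{-5}$. So $Z$ is within $Cb^{-5}\lambda^{-1/2}\le b^{-4}$ of $\mathcal E$.

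*Step 2: $Z$ is nearly sparse.* The space $\mathcal E$ is independent of $T_2$. Its unit ball has a $b^{-4}$-net with at most $\exp(Cb^{1.9}\log b)$ points. Except with probability $\exp(-cb^{1.92})$, every net point with more than $b^{1.92}$ entries of magnitude above $2b^{-4}$ has such an entry in $T_2$. The net point nearest to $Z$ has none there. Hence $Z$ is within $Cb^{-3}$ of a matrix of norm at most one with at most $b^{1.92}$ nonzero entries.

*Step 3: $Z$ has small nuclear norm.* These sparse matrices have a fixed $b^{-3}$-net with at most $\exp(Cb^{1.92}\log b)$ points. Let $\rho=\lceil b^{0.94}\rceil$, and consider a net point $Y$ whose $\rho$-th singular value is at least $1/b$. Choose $V$ with $\|V\|\le b$ such that $U=YV$ has $\rho$ orthonormal columns. Then
$$b\,|\mathcal DY|\ge|X_1U-YX_2V|.$$
For fixed $X_2$, the right side is 2-Lipschitz in $Q_1$. Its second moment is at least $\mathrm E|X_1U|^2\ge\rho/4$, because $\mathrm EX_1=0$. By (5), it exceeds one except with probability $2\exp(-cb\rho)$. Since $b\rho\ge b^{1.94}$, a union bound covers all such $Y$.

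The net point nearest to $Z$ has $|\mathcal DY|\le Cb^{-3}$, so its $\rho$-th singular value is below $1/b$. Therefore $\|Z\|_*\le\sqrt\rho+O(1)\le2\sqrt\rho$.

*Step 4: $Z$ is concentrated on $t$ rows and $t$ columns.* Factor $Z$ as in (6). Obtain $Z_0$ by setting to zero the $t$ rows with largest $|u_i|$ and the $t$ columns with largest $|v_j|$. Then $Z_0$ vanishes on $T$, and $\gamma(Z_0)\le2\sqrt\rho/t$. Apply Theorem VIII.1 with $\Phi$ the identity and $M=2b+2$. Except with probability $e^{-\omega(b)}$,
$$|Z_0|^2\le C\rho t^{-2}b\log^3b=o(1).$$
Thus $Z=P_1V+UP_2^T+o(1)$ for selectors $P_1,P_2$ and some matrices $U,V$. From here on, $o(1)$ refers to the Frobenius norm.

*Step 5: contradiction.* Let $\Gamma$ project onto the orthogonal complement of the range of $[P_1\ \ X_1P_1]$. From $\Gamma\,\mathcal DZ=o(1)$ we get
$$\Gamma X_1UP_2^T-\Gamma UP_2^TX_2=o(1).$$
Property (i) for $X_2^T$ gives $\Gamma U=o(1)$. Arguing in the same way for $V$, we find $t\times t$ matrices $E_0,E_1,E_2$ with
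$$Z=P_1E_0P_2^T+X_1P_1E_1P_2^T+P_1E_2P_2^TX_2+o(1).\tag{12}$$
Applying $\mathcal D$ yields
$$\begin{bmatrix}P_1&X_1P_1&X_1^2P_1\end{bmatrix}
\begin{bmatrix}0&-E_0&-E_2\\E_0&E_2-E_1&0\\E_1&0&0\end{bmatrix}
\begin{bmatrix}P_2^T\\P_2^TX_2\\P_2^TX_2^2\end{bmatrix}=o(1).$$
If $k\ge3$, property (i) makes every $E_i=o(1)$. This contradicts $|Z|=1$.

If $k=2$, the squares vanish, and (i) gives only $E_0=o(1)$ and $E_1-E_2=o(1)$. Suppose that every column of $T$ has at least $2\delta b$ elements. At least $\delta b$ of them lie outside the rows selected by $P_1$. At these positions $Z$ vanishes, as do the first and third terms of (12). Apply (ii) to each column of $X_1P_1E_1$ and sum the squares. This gives $E_1=o(1)$, and the same contradiction follows. The case of rows is symmetric. ∎

### C. Proof of Theorem III.2

Write $S=S'\cup S''$, where $S'$ and $S''$ are independent random patterns of constant densities $p'>1/k$ and $p''>0$. Given $S$, one can sample $S'$ by keeping each link with probability $p'/p$. Let $\pi$ be the probability that two given nodes are linked in both directions in $S'$. In the undirected model $\pi=p'$, so $\pi>1-p'$ when $k=2$. We can therefore choose $a>0$ with
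$$a\log\frac1\pi<1,\qquad\text{and, if }k=2,\qquad a\log\frac1{1-p'}>1.\tag{13}$$
Put $b=\lfloor a\log n\rfloor$ and $\nu=\lfloor n/b\rfloor$.

*A partition into cliques.* Split the nodes into groups $V_1,\ldots,V_b$ of size $\nu$ and a remainder $V_{b+1}$ of size less than $b$. Start with the nodes of $V_1$ as singleton cliques. At stage $j=1,\ldots,b$, test for each current clique and each $v\in V_{j+1}$ whether $S'$ links $v$ in both directions to the whole clique. Extend the cliques along a matching of successful tests that covers $V_{j+1}$.

Distinct tests involve disjoint sets of node pairs. By (13), each succeeds with probability $\pi^j\ge n^{-1+c}$. A union bound over violations of Hall's condition shows that a stage fails with probability at most
$$2\sum_{i\ge1}\nu^{2i}\exp(-n^{-1+c}\nu i/2)=o(1/b).$$
So with high probability we obtain a partition into cliques of sizes $b$ and $b+1$.

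Place an independent spread shift $X_I$ on each clique $I$, and let $X^T$ be the resulting block diagonal matrix. Then $X\in\mathcal C(S)$, $X^k=0$ and $\|X\|=1$. It remains to prove (2).

*Every pair of cliques satisfies (7).* We take $T=S'\cap(I\times I')$. For $I=I'$ all positions are present and (7) is trivial.

For $I\ne I'$, suppose first that the positions are independent with density $p'$. If $k\ge3$, Theorem VIII.3 gives failure probability $n^{-\omega(1)}$. If $k=2$, we add the probability that some row and some column both have fewer than $2\delta b$ elements. This is at most
$$(b+1)^2\sum_{j\le4\delta b}\binom{2b+1}{j}(1-p')^{2b-1-j}.$$
By (13), it is at most $n^{-2-c}$ when the constant $\delta$ is small enough.

Now condition on the outcomes of all the tests. The tested sets of pairs remain independent, each conditioned on its own outcome. At stage $j$, at most two of them lie between $I$ and $I'$. A successful test supplies all its links, which cannot make (7) fail. Conditioning on an unsuccessful test multiplies probabilities by at most $(1-\pi^j)^{-1}$. The failure probability thus grows by at most the constant factor $\prod_{j\ge1}(1-\pi^j)^{-2}$. By a union bound, with high probability (7) holds for all pairs.

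*From blocks to the nuclear norm.* Fix such $S'$ and $X$. By (7), there is a linear map $\Phi$, acting separately on each block $I\times I'$, such that
$$Z=\Phi(X^TZ-ZX^T)\quad\text{for every }Z\text{ vanishing on }S'.$$
On each block $\Phi$ has norm at most $b^5$ for the Frobenius norm. Its norm for the maximum-entry norm is therefore at most $\kappa=b^5(b+1)$.

The pattern $S''$ is independent of $\Phi$, and misses any $j$ given positions with probability at most $(1-p'')^{j/2}$. Apply Theorem VIII.1, with $M=2n$, to every submatrix whose row set and column set are unions of cliques. At most $(2n)^r$ of these have $r$ rows and columns in total. So with high probability the conclusion holds for all of them.

Let $Z\ne0$ vanish on $S$, and let $W=X^TZ-ZX^T$. Then $W\ne0$, and we scale so that $\|W\|_*=1$. Factor $W$ as in (6). Label each clique $I$ by the least power of two $\alpha$ that is at least $n^{-1/2}$ and at least $\max_{i\in I}|u_i|$. Let $r_\alpha$ be the number of rows with label $\alpha$. There are $O(\log n)$ labels, and $\sum_\alpha\alpha^2r_\alpha\le4(b+2)$. By Cauchy–Schwarz,
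$$\sum_\alpha\alpha\sqrt{r_\alpha}\le C\sqrt{b\log n}.$$
Label the columns in the same way using the $v_j$, with labels $\beta$ and counts $r'_\beta$.

The submatrix $W_{\alpha\beta}$ has $\gamma(W_{\alpha\beta})\le\alpha\beta$, and $Z_{\alpha\beta}=\Phi(W_{\alpha\beta})$ vanishes on $S''$. Theorem VIII.1 gives
$$\|Z_{\alpha\beta}\|_*\le\sqrt{\min(r_\alpha,r'_\beta)}\;|Z_{\alpha\beta}|\le C\kappa\,\alpha\beta\sqrt{r_\alpha r'_\beta}\,(\log n)^{3/2}.$$
Summing over $\alpha$ and $\beta$,
$$\|Z\|_*\le C\kappa\,b\,(\log n)^{5/2}\le C(\log n)^{19/2}.$$
This is (2) with the stated value of $L$. ∎
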